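# Uniform error bounds for B-stationary points of a strongly convex program with linear complementarity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fukushima and Tseng obtain B-stationary cluster points from their ε-active set algorithm by assuming an error bound whose constants depend on the problem. We ask how good such a bound can be if it must hold for all $\mu$-strongly convex objectives with condition number $\kappa$. A residual is required only to have a zero and to be 1-Lipschitz under linear perturbations of the objective. For $m$ constraints $0\le x_i\perp y_i\ge0$, an explicit first-order residual gives a global error bound with constant $7m((\kappa+1)/2)^m/\mu$. No residual determined by the objective near the current point achieves a constant below $\kappa((\kappa-1)/2)^{m-1}/\mu$. With a larger base, and for small residuals, the upper bound extends to affine complementarity constraints satisfying a uniform LICQ. If nonlocal residuals and arbitrary $\kappa$ are allowed, the best worst-case constant lies between $2^m/\mu$ and $2^{m+1}/\mu$.

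**Key words.** MPEC, B-stationary point, M-stationary point, error bound, lower bound

**AMS subject classifications.** 65K05, 90C31, 90C33

**1. Introduction.** In [7, 8], Fukushima and Tseng studied an ε-active set algorithm for mathematical programs with equilibrium constraints (MPECs). As in [8, §2], we retain only the complementarity constraints:

$$
\begin{aligned}
&\text{minimize}&& f(z)\\
&\text{subject to}&& G_i(z)\ge0,\quad H_i(z)\ge0,\quad G_i(z)H_i(z)=0,\qquad i=1,\dots,m.
\end{aligned}\tag{1}
$$

Here $m\ge1$, the functions $G_i,H_i$ are affine on $\mathbb R^n$, and the feasible set $\mathcal F$ is nonempty. A point $z\in\mathcal F$ is *M-stationary* if there are multipliers $v,w$ with

$$
\nabla f(z)=\sum_{i=1}^m(v_i\nabla G_i+w_i\nabla H_i),\qquad v_iG_i(z)=w_iH_i(z)=0\quad\forall i,\tag{2}
$$

and with $v_iw_i\ge0$ and $\max\{v_i,w_i\}\ge0$ for all $i$. Setting one member of each pair $G_i,H_i$ to zero gives a polyhedral *branch* of $\mathcal F$. For convex $f$, a feasible point is *B-stationary* if and only if it minimizes $f$ on every branch containing it, or equivalently, is a local minimizer of (1). We write $M(f)$ and $B(f)$ for the two sets of stationary points.

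To pass from M- to B-stationarity, [8] applies the identification technique of [6] to a residual $R(z,v,w)$ that vanishes exactly at the M-stationary triples. Near each such triple that is not B-stationary, the distance to it is assumed to be at most $\tau R^\gamma$. The constants and the neighborhood depend on the triple, so the assumption gives no estimate at any particular iterate. The choice of $R$ is left free, and strict convexity and second-order conditions are singled out as favorable cases. We examine whether some choice of $R$ gives constants that are known in advance when $f$ is strongly convex.

Let $\mathcal C(\mu)$ be the class of continuously differentiable $\mu$-strongly convex functions on $\mathbb R^n$. Let $\mathcal C(\mu,L)$ be the subclass with $L$-Lipschitz gradient, and put $\kappa:=L/\mu$. All norms are Euclidean. With the constraints fixed, a *residual* on either class assigns to each $f$ a function $R_f(z,v,w)\ge0$ such that:

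* **(R1)** $|R_{f+\langle a,\cdot\rangle}-R_f|\le\|a\|$ pointwise, for all $a\in\mathbb R^n$;
* **(R2)** $R_f$ has at least one zero.

The residual is *local* if $R_f(z,\cdot,\cdot)$ depends only on the restriction of $f$ to an arbitrarily small neighborhood of $z$. The residual in [8, Eq. (7)] has all three properties. By a *uniform error bound* we mean an estimate

$$
\operatorname{dist}(z,M(f))\le\omega\big(R_f(z,v,w)\big)\qquad\text{for all }f\text{ in the class and all }z,v,w,\tag{3}
$$

where $\omega:[0,\infty)\to[0,\infty]$ is nondecreasing and $\omega(0)=0$. This covers Hölder bounds, as well as bounds asserted only for small residuals.

We speak of *coordinate constraints* when $z=(x,y,u)$, $G_i(z)=x_i$ and $H_i(z)=y_i$, where $u$ is free and may be absent. Such constraints satisfy the uniform LICQ for every $\epsilon$, and $B(f)\subseteq M(f)$. Our lower bounds use only coordinate constraints and concern the distance to $M(f)$. Our upper bounds concern the distance to $B(f)$.

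The main result (Theorems 2.1 and 3.1) is as follows. For coordinate constraints on $\mathbb R^{2m}$ and $\kappa>1$, the best constant $\tau$ for which a local residual on $\mathcal C(\mu,L)$ satisfies (3) with $\omega(t)=\tau t/\mu$ obeys

$$
\kappa\Big(\frac{\kappa-1}{2}\Big)^{m-1}\le\tau\le 7m\Big(\frac{\kappa+1}{2}\Big)^{m}.\tag{4}
$$

The residual giving the upper bound is computed from $\nabla f(z)$ in $O(n)$ operations. It can be positive at some B-stationary points, and the example at the end shows that this is unavoidable.

Section 4 treats nonlocal residuals. These achieve $\tau=2^{m+1}$ with no constraint qualification, so locality costs an exponential factor when $\kappa>5$. We also show that, over $\mathcal C(\mu)$, the worst-case accuracy with which a B-stationary point can be located under a gradient uncertainty $\delta$ is exactly $2^m\delta/\mu$.

For strongly convex minimization over a polyhedron, Pang [15] gives a global error bound whose constant does not depend on the number of constraints. The MPEC results known to us are local. They include error bounds for stationarity systems [9], stability theorems [10, 16], and identification radii that depend on the solution [12]. B-stationarity can be reached without error bounds [4, 13, 14], but those convergence results do not give a uniform estimate of the distance from an iterate to $B(f)$. On the negative side, Curtis, Robinson, and Zebiane [5] use indistinguishable instances to rule out uniform active-set identification at a fixed noise level. Beck, Bienstock, Schmidt, and Thürauf [2] exhibit extreme sensitivity in a bilevel program with a nonconvex lower level. We know of no earlier form of either inequality in (4).

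**2. A residual with a uniform error bound.** We use the following quantitative form of the uniform LICQ, with $\epsilon\in(0,\infty]$ and $\lambda\in(0,1]$.

**(A)** All $\nabla G_i,\nabla H_i$ have norm at most 1. At each $z\in\mathcal F$, the gradients of those $G_i,H_i$ whose value is at most $\epsilon$ are linearly independent, and the matrix they form has smallest singular value at least $\lambda$.

Coordinate constraints satisfy (A) with $\epsilon=\infty$ and $\lambda=1$, and we use these values for them. Put

$$
\sigma_i(z):=G_i(z)+H_i(z),\qquad c:=L/\lambda^2,\qquad \epsilon':=\lambda\epsilon/2 .
$$

Let $\mathcal K$ be the set of $(z,g)\in\mathcal F\times\mathbb R^n$ for which (2), with $g$ in place of $\nabla f(z)$, holds with multipliers satisfying

$$
\min\{v_i,w_i\}\ge-c\,\sigma_i(z)\qquad\text{whenever }\sigma_i(z)<\epsilon'.\tag{5}
$$

By (A), $\|(v,w)\|\le\|g\|/\lambda$, so $\mathcal K$ is closed. Define

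$$
R_f(z):=\min_{(\hat z,\hat g)\in\mathcal K}\big(L^2\|z-\hat z\|^2+\|\nabla f(z)-\hat g\|^2\big)^{1/2}.\tag{6}
$$

This function is continuous and local, and it satisfies (R1).

For coordinate constraints, (6) splits into one problem for each pair and a trivial problem for $u$. Each pair requires the distance to three two-dimensional polyhedral cones, so the total work is $O(n)$. In this case $(z,g)\in\mathcal K$ says that $z$ is a projection of $z-g/L$ onto $\mathcal F$. Thus (5) is the analogue of the $L$-stationarity of Beck and Eldar [1].

**THEOREM 2.1.** *Let $f\in\mathcal C(\mu,L)$, assume (A), and define $R_f$ by (6). Then $R_f$ vanishes at every global minimizer of (1), and the following hold for all $z\in\mathbb R^n$.*

(a) *Whenever its right-hand side is less than $\epsilon'$, we have the estimate*
$$\operatorname{dist}(z,B(f))\le4\big(1+2\kappa/\lambda^2\big)^m\,\frac{R_f(z)}{\mu}.$$

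(b) *For coordinate constraints,*
$$\operatorname{dist}(z,B(f))\le7m\Big(\frac{\kappa+1}2\Big)^m\,\frac{R_f(z)}{\mu}.$$

*Proof.* Let $\bar z$ be a global minimizer. It is a local minimizer on the affine set defined by its active constraints, so (2) holds at $\bar z$.

Suppose that $G_i(\bar z)=\sigma<\epsilon'$ and $H_i(\bar z)=0$, and let $0<t<\epsilon'$. By (A), there is a step $d$ with $\|d\|^2\le(\sigma^2+t^2)/\lambda^2<\epsilon^2$ that lowers $G_i$ to $0$, raises $H_i$ to $t$, and leaves unchanged every other constraint function whose value is at most $\epsilon$. The remaining constraint functions stay positive, so $\bar z+d\in\mathcal F$. Hence

$$
0\le f(\bar z+d)-f(\bar z)\le w_it+\tfrac c2(\sigma^2+t^2).
$$

Taking $t=\sigma$ if $\sigma>0$, and letting $t\downarrow0$ otherwise, gives $w_i\ge-c\sigma$. Together with (2) and the symmetric argument, this proves (5). Therefore $R_f(\bar z)=0$.

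Now fix $z$ and let $(\hat z,\hat g)$ attain the minimum in (6). Then

$$
\|z-\hat z\|\le R_f(z)/\mu,\qquad r:=\|\nabla f(\hat z)-\hat g\|\le\sqrt2\,R_f(z).\tag{7}
$$

Write $\sigma_i:=\sigma_i(\hat z)$. After relabeling, $G_i(\hat z)=\sigma_i$, $H_i(\hat z)=0$, and $\sigma_1\le\dots\le\sigma_m$.

(a) Put $\sigma_{m+1}:=\infty$ and $\rho_j:=\frac2\mu\big(r+c\sum_{i\le j}\sigma_i\big)$. Let $j\ge0$ be the first index with $\sigma_{j+1}>\rho_j$. For $1\le i\le j$ we have $\sigma_i\le\rho_{i-1}$, and hence $\rho_i\le(1+2c/\mu)\rho_{i-1}$. Consequently,

$$
\rho_j\le(1+2\kappa/\lambda^2)^m\,2r/\mu<\epsilon',
$$

and (5) applies to all $i\le j$.

Let $\hat z+d\in\mathcal F$ with $\|d\|<\sigma_{j+1}$, and expand $\langle\hat g,d\rangle$ by (2). For $i>j$, the function $G_i$ stays positive, so $H_i$ stays zero and the $i$th term vanishes. For $i\le j$, the $i$th term is at least $-c\sigma_i\|d\|$ by (5). Strong convexity gives

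$$
f(\hat z+d)-f(\hat z)\ge\tfrac\mu2\|d\|\,(\|d\|-\rho_j).
$$

Minimize $f$ over the part of $\mathcal F$ in a closed ball about $\hat z$ whose radius lies strictly between $\rho_j$ and $\sigma_{j+1}$. A minimizer is within $\rho_j$ of $\hat z$. It is therefore interior to the ball and belongs to $B(f)$. With (7), this proves (a).

(b) Put $\alpha:=(L+\mu)/2$ and $\beta:=(L-\mu)/2$, so that $\alpha-\beta=\mu$ and $\alpha^2-\beta^2=L\mu$. A rearrangement of [11, Thm. 2.1.12] gives

$$
\|\nabla f(\hat z+d)-\nabla f(\hat z)-\alpha d\|\le\beta\|d\|\qquad\forall d.\tag{8}
$$

Let $j_0$ be the number of $\sigma_i$ that are zero. For $j_0\le j\le m$, let $\nu_j:=\|(\sigma_1,\dots,\sigma_j)\|$, and let $z^j$ minimize $f$ over

$$
\mathcal F_j:=\{(x,y,u):\ 0\le x_i\perp y_i\ge0\ \ (i\le j),\quad y_i=0\ \ (i>j)\}.
$$

For $i>j$, the sign of $x_i$ is unrestricted in $\mathcal F_j$.

Fix $j$ and put $d:=z^j-\hat z$. We single out two disjoint sets of coordinates.

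* $P$ consists of those $x_i,y_i$ with $i\le j$ that are zero at $\hat z$ and positive at $z^j$.
* $Q$ consists of the coordinates of $u$, the $x_i$ with $i>j$, and the $x_i$ with $i\le j$ that are positive at both points.

Let $p:=\|d_P\|$ and $q:=\|d_Q\|$. All other coordinates vanish at $z^j$, and the corresponding part of $d$ has norm at most $\nu_j$.

The gradient $\nabla f(z^j)$ vanishes on $P\cup Q$, and $\hat g$ vanishes on $Q$. The set $P$ contains at most one coordinate of each pair, and $d$ is positive on $P$. So (5) gives $\langle\hat g_P,d_P\rangle\ge-L\nu_jp$. With $\ell:=L\nu_j/\alpha$ and $\tilde p:=\max\{p-\ell,0\}$, it follows that $\|\alpha d_P+\hat g_P\|\ge\alpha\tilde p$.

By (7) and (8), $\|\alpha d+\hat g-\nabla f(z^j)\|\le\beta\|d\|+r$. Keeping only the coordinates in $P\cup Q$ on the left, we obtain

$$
\alpha\|(\tilde p,q)\|\le\beta D+r,\qquad\text{where } D:=\|(\nu_j,\ \tilde p+\ell,\ q)\|\ge\|d\|.\tag{9}
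$$

We draw two conclusions from (9). First, $D\le\|(\nu_j,\ell)\|+\|(\tilde p,q)\|$ gives $\mu D\le\alpha\|(\nu_j,\ell)\|+r$, whence

$$
\|z^j-\hat z\|\le\sqrt2\,\kappa\nu_j+r/\mu.\tag{10}
$$

Second, move $(\tilde p,q)$ toward the origin by the distance $r/\mu$, stopping if the origin is reached, and call the result $(p_0,q_0)$. We claim that

$$
\alpha\|(p_0,q_0)\|\le\beta\|(\nu_j,\ p_0+\ell,\ q_0)\|.
$$

This is trivial at the origin. Otherwise the move lowers the left side of (9) by $\alpha r/\mu=\beta r/\mu+r$ and lowers $\beta D$ by at most $\beta r/\mu$, which proves the claim. Squaring and maximizing over $p_0$ gives

$$
L\mu\,q_0^2\le\beta^2\nu_j^2+\beta^2(p_0+\ell)^2-\alpha^2p_0^2\le\beta^2\nu_j^2+\frac{\alpha^2\beta^2\ell^2}{L\mu}=\beta^2(1+\kappa)\nu_j^2 .
$$

Therefore

$$
q\le A\nu_j+r/\mu,\qquad A:=\Big(\frac{(\kappa-1)^2(\kappa+1)}{4\kappa}\Big)^{1/2}.\tag{11}
$$

Put $\Gamma:=(\kappa+1)/2$. Since $\kappa^2-1\le\kappa(\kappa+3)$, we have $A^2\le(\kappa-1)(\kappa+3)/4=\Gamma^2-1$.

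Let $k\ge j_0$ be the first index such that $x_i^k>0$ for all $i>k$. It exists because $k=m$ qualifies. The sets $\mathcal F$ and $\mathcal F_k$ coincide near $z^k$, so $z^k\in B(f)$.

If $j_0\le j<k$, then $x_i^j\le0$ for some $i>j$. Hence $\sigma_{j+1}\le\sigma_i\le q$, and (11) yields

$$
\nu_{j+1}\le\|(\nu_j,\ A\nu_j+r/\mu)\|\le\Gamma\nu_j+r/\mu .
$$

As $\nu_{j_0}=0$, we get $\nu_k\le m\Gamma^{m-1}r/\mu$. By (7), (10), and $\kappa\le2\Gamma$,

$$
\|z-z^k\|\le(4m\Gamma^m+\sqrt2+1)\,R_f(z)/\mu\le7m\Gamma^mR_f(z)/\mu.\qquad\square
$$

**3. A lower bound for every local residual.** The proof of Theorem 2.1(b) loses a factor of about $\kappa/2$ for each pair. We now show that every local residual suffers this loss. We construct two objectives that agree near a point, up to a small linear term. The point is a global minimizer of the first. For the second, the linear term forces pair 1 onto its other branch, which forces pair 2 onto its other branch, and so on.

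**THEOREM 3.1.** *Consider coordinate constraints with $n=2m$, and let $\kappa>1$. If a local residual on $\mathcal C(\mu,L)$ satisfies (3), then*

$$
\omega(t)\ge\kappa\Big(\frac{\kappa-1}{2}\Big)^{m-1}\frac t\mu\qquad\forall t>0 .
$$

*If $R_f(z,\cdot,\cdot)$ depends on $f$ only through $f(z)$ and $\nabla f(z)$, it suffices to assume (3) for quadratic $f$.*

*Proof.* Fix $t>0$. Choose $0<\sigma_1<t/\mu$ and $0<b<(\kappa-1)/2$, put $\sigma_i:=b^{i-1}\sigma_1$, and let

$$
f_0(x,y):=\frac L2\sum_{i=1}^m\big((x_i-\sigma_i)^2+(y_i-\sigma_i)^2\big).
$$

At $x_i=y_i=0$, both multipliers of the $i$th pair are negative. So $M(f_0)$ consists of the $2^m$ points with $(x_i,y_i)\in\{(\sigma_i,0),(0,\sigma_i)\}$ for all $i$.

By (R2), $R_{f_0}$ has a zero $(z^0,v^0,w^0)$. By (3), $z^0\in M(f_0)$. Interchanging the names of $x_i$ and $y_i$ where necessary, we may assume that $z^0=(\sigma,0)$.

Let $\Pi$ be the orthogonal projector onto the span of the orthonormal vectors

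$$
e_{x_1},\qquad (e_{y_i}-e_{x_{i+1}})/\sqrt2\quad(1\le i<m),\qquad e_{y_m}.
$$

For $\eta>0$, let $W:=\{d:\|\Pi d\|\le\eta\}$ and define

$$
f_1(z):=f_0(z)-\frac{L-\mu}2\operatorname{dist}(z-z^0,W)^2+t\,x_1 .
$$

Since $W$ is closed and convex, both $\operatorname{dist}(d,W)^2$ and $\|d\|^2-\operatorname{dist}(d,W)^2$ are convex and differentiable. Hence $f_1\in\mathcal C(\mu,L)$. Near $z^0$ we have $f_1=f_0+tx_1$, so locality and (R1) give

$$
R_{f_1}(z^0,v^0,w^0)\le t.\tag{12}
$$

Let $(x,y)\in M(f_1)$. Its multipliers are $(v,w)=\nabla f_1(x,y)$. The gradient of $\frac12\operatorname{dist}(d,W)^2$ differs from $\Pi d$ by at most $\eta$ in norm. With $\alpha,\beta$ as in Section 2, the following equations therefore hold, each up to an error of at most $L\eta$:

$$
\begin{aligned}
v_1&=t+\mu(x_1-\sigma_1),\\
w_i&=-L\sigma_i+\alpha y_i+\beta(x_{i+1}-\sigma_{i+1}),&&1\le i<m,\\
v_{i+1}&=\beta y_i+\alpha(x_{i+1}-\sigma_{i+1}),&&1\le i<m,\\
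w_m&=-L\sigma_m+\mu y_m .
\end{aligned}
$$

Using $x\ge0$, $\alpha+\beta=L$, and $\alpha^2-\beta^2=L\mu$, we find

$$
v_1\ge t-\mu\sigma_1-L\eta,\qquad \alpha v_{i+1}-\beta w_i\ge L(\beta\sigma_i-\mu\sigma_{i+1})-L^2\eta .\tag{13}
$$

Because $\sigma_1<t/\mu$ and $b<\beta/\mu$, all right-hand sides in (13) are positive for small $\eta$. In particular, $v_1>0$.

If $v_i>0$, then M-stationarity gives $w_i\ge0$. For $i<m$, (13) then gives $v_{i+1}>0$. By induction $w_m\ge0$, and so $y_m\ge\kappa(\sigma_m-\eta)$.

This holds at every point of $M(f_1)$, whereas $y_m^0=0$. By (3) and (12),

$$
\omega(t)\ge\kappa(b^{m-1}\sigma_1-\eta).
$$

Let $\eta\downarrow0$, and then let $\sigma_1\uparrow t/\mu$ and $b\uparrow(\kappa-1)/2$.

For the last assertion, take $\eta=0$. Then $f_1$ is quadratic and has the same value and gradient at $z^0$ as $f_0+tx_1$, so (12) remains valid. $\square$

A Hölder exponent does not remove the exponential growth. Suppose that $\mu=1$, $\kappa>3$, and $\omega(t)=\tau t^\gamma$ on $[0,t_0]$. Put $t_*:=\kappa^{-1}(2/(\kappa-1))^{m-1}$. Theorem 3.1 gives $\omega(t_*)\ge1$, so either $t_0<t_*$ or $\tau\ge t_*^{-\gamma}$.

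For $1<\kappa\le3$, the lower bound in (4) does not grow with $m$. We do not know whether the best constant is exponential in that range.

**4. Nonlocal residuals.** A residual that may inspect all of $f$ is still limited by (R1). Each of its zeros must lie near a stationary point of every small linear perturbation of $f$. The next theorem determines how near a single point can be guaranteed to lie.

**THEOREM 4.1.** *Let $\mu>0$ and $\delta>0$.*

(a) *For arbitrary affine $G_i,H_i$ and every $f\in\mathcal C(\mu)$, there is a point $z^\circ\in\mathcal F$ with the following property. Every continuously differentiable $\tilde f$ with $\sup_z\|\nabla\tilde f(z)-\nabla f(z)\|\le\delta$ has a local minimizer on $\mathcal F$ within distance $2^m\delta/\mu$ of $z^\circ$.*

(b) *Consider coordinate constraints with $n=2m+1$, and let $\tau<2^m$. There are a quadratic $f\in\mathcal C(\mu)$ and a vector $a$ with $\|a\|=\delta$ such that each of $f\pm\langle a,\cdot\rangle$ has exactly one M-stationary point, and these two points are at least $2\tau\delta/\mu$ apart. Hence the constant in* (a) *is exact.*

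(c) *Let $\kappa>1$ and $\rho:=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. An example as in* (b) *exists with $n=2m$, $f\in\mathcal C(\mu,\kappa\mu)$, and $\tau=\frac12(1-\rho)^2(2\rho^2)^m$.*

*Proof.* (a) By rescaling $z$ and $f$, we may assume that $\mu=\delta=1$. Let $C_1,\dots,C_N$ be the nonempty branches, so $N\le2^m$. Let $z^i$ minimize $f$ on $C_i$, put $\varphi_i:=f(z^i)-\min_{\mathcal F}f\ge0$, and number the branches so that $\varphi_1=0$.

For $i\ne j$, draw an arc $i\to j$ if some $\zeta\in C_i\cap C_j$ satisfies

$$
p:=\|\zeta-z^i\|\le1,\qquad f(\zeta)-f(z^i)\le p-p^2/2.\tag{14}
$$

Fix one such $\zeta$ for each arc, and put $q:=\|\zeta-z^j\|$. The polygonal path through $z^i,\zeta,z^j$ lies in $\mathcal F$ and has length $\ell_{ij}:=p+q$. Since $f(\zeta)-f(z^j)\ge q^2/2$, we have $\varphi_j-\varphi_i\le p-(p^2+q^2)/2$. Thus

$$
\varphi_j-\varphi_i\le\tfrac12,\qquad \ell_{ij}+\varphi_j-\varphi_i\le\big(2p-\tfrac12p^2\big)+\big(q-\tfrac12q^2\big)\le2 .\tag{15}
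$$

Let $V$ be the set of nodes reachable from node 1. Choose a spanning tree of $V$ whose arcs point away from node 1, and give its arcs the lengths $\ell_{ij}$.

Let $i,j\in V$ have last common ancestor $h$. Let $k_0,k_1,k_2$ count the arcs from $1$ to $h$, from $h$ to $i$, and from $h$ to $j$. Then $k_0+k_1+k_2\le N-1$. By (15), $\varphi_h\le k_0/2$, and the tree distance between $i$ and $j$ is at most

$$
2k_1+2k_2+2\varphi_h-\varphi_i-\varphi_j\le2k_1+2k_2+k_0\le2(N-1).
$$

The midpoint of a longest path in a tree is within half of that path's length of every node. Through the polygonal paths, this midpoint corresponds to a point $z^\circ\in\mathcal F$ with

$$
\|z^\circ-z^i\|\le N-1\qquad\forall i\in V.
$$

Now let $\tilde f$ be given. It is coercive, so it has a minimizer $\zeta$ on $\bigcup_{i\in V}C_i$. Say $\zeta\in C_i$ with $i\in V$, and let $p:=\|\zeta-z^i\|$. Optimality gives $\langle\nabla\tilde f(\zeta),\zeta-z^i\rangle\le0$. By strong convexity of $f$,

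$$
\tfrac12p^2\le f(\zeta)-f(z^i)\le\langle\nabla f(\zeta),\zeta-z^i\rangle-\tfrac12p^2\le p-\tfrac12p^2 .
$$

So $\zeta$ satisfies (14), and every branch containing $\zeta$ has its index in $V$. The other branches are closed and miss $\zeta$. Hence $\zeta$ is a local minimizer of $\tilde f$ on $\mathcal F$, and $\|\zeta-z^\circ\|\le N$.

(b), (c) Both examples use repeated folding by absolute values, a device familiar from [3, 17]. We first analyze the common construction. Given positive numbers $b_i,h_i$ and real numbers $\Lambda_i$, put

$$
s_i:=\frac{x_i+y_i}{\sqrt2},\quad t_i:=\frac{x_i-y_i}{\sqrt2},\quad S_i:=\frac{s_i}{b_i},\quad T_i:=\frac{t_i}{b_i},\quad Z_i:=2(Z_{i-1}+h_i),
$$

with $T_0=Z_0=0$. The variables $(s,t)$ are orthonormal coordinates, and $Z_m\ge2^mh_1$. Define

$$
\psi(x,y):=\sum_{i=1}^m\Big[\frac{(S_i-T_{i-1}-Z_i/2)^2}{2h_i}+\frac{\Lambda_i}2(T_i^2-S_i^2)\Big].
$$

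*Claim. If $|\theta|>1$, then $\psi-\theta T_m$ has at most one M-stationary point, and $\operatorname{sign}(\theta)\,T_m>Z_m$ at that point.*

At an M-stationary point, put $\pi_i:=(S_i-T_{i-1}-Z_i/2)/h_i$ for $i\le m$, and $\pi_{m+1}:=\theta$. The term containing $\Lambda_i$ is a multiple of $x_iy_i$. The other terms have partial derivatives $(\pi_i-\pi_{i+1})/(\sqrt2b_i)$ in $x_i$ and $(\pi_i+\pi_{i+1})/(\sqrt2b_i)$ in $y_i$. Therefore

$$
x_i>0\Rightarrow\pi_{i+1}=\pi_i,\qquad y_i>0\Rightarrow\pi_{i+1}=-\pi_i,\qquad x_i=y_i=0\Rightarrow|\pi_i|\ge|\pi_{i+1}|.\tag{16}
$$

In particular, $|\pi_i|\ge|\theta|>1$ for all $i$.

We show by induction that $\pi_i>1$ and $S_i>Z_i$ for $i\le m$. For $i=1$, this follows from $S_1=h_1(1+\pi_1)\ge0$. Suppose that it holds for some $i<m$. If $y_i>0$, then $T_i=-S_i$ and $\pi_{i+1}<-1$, so

$$
S_{i+1}<-Z_i+Z_{i+1}/2-h_{i+1}=0,
$$

which is infeasible. Hence $x_i>0$, $T_i=S_i$, and $\pi_{i+1}=\pi_i>1$. It follows that $S_{i+1}>Z_i+Z_{i+1}/2+h_{i+1}=Z_{i+1}$.

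Since $S_m>0$, (16) now shows that $\pi_1=\dots=\pi_m=|\theta|$ and that $T_m$ has the sign of $\theta$. This determines all $S_i$ and $T_i$ and proves the claim.

The objectives below are strongly convex, so each has a global minimizer on $\mathcal F$, which is M-stationary. Moreover, rescaling $z$ and $f$ preserves $\mathcal F$, $\kappa$, and the ratio $\mu\cdot(\text{distance})/\delta$. It therefore suffices to treat one pair of values $\mu,\delta$ in each case.

For (b), take $0<h<1/(3m)$ and set

$$
b_i:=\sqrt h,\qquad h_1:=1,\qquad h_i:=h\ \ (i\ge2),\qquad \Lambda_i:=1-(3i-2)h,\qquad f:=\psi+\frac{(u-T_m)^2}{2h}.
$$

For $0<\Lambda\le1$, we have $(S-T)^2/h+\Lambda T^2\ge\Lambda S^2/(1+h\Lambda)\ge(\Lambda-h)S^2$. With $S_{m+1}:=u$ and $\Lambda=\Lambda_i-h$, this gives

$$
(S_{i+1}-T_i)^2/h+\Lambda_iT_i^2\ge hT_i^2+(\Lambda_i-2h)S_{i+1}^2,\qquad 1\le i\le m.
$$

Sum these inequalities, and use $1-\Lambda_1=h$ and $\Lambda_i-2h-\Lambda_{i+1}=h$ for $i<m$. The quadratic form of $\nabla^2f$ is then at least

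$$
h\sum_{i=1}^m(S_i^2+T_i^2)+(1-3mh)u^2\ge(1-3mh)\|z\|^2 .
$$

At an M-stationary point of $f-\theta u$, we have $u=T_m+h\theta$, and $(x,y)$ is M-stationary for $\psi-\theta T_m$. For $\theta=\pm\delta$ with $\delta>1$, the claim gives two unique M-stationary points, one with $u>2^m$ and the other with $u<-2^m$. This realizes $\tau=(1-3mh)2^m/\delta$, which tends to $2^m$ as $h\downarrow0$ and $\delta\downarrow1$.

For (c), take $f:=\psi$ with $b_i:=\rho^i$, $h_i:=\rho^{-2i}$, and $\Lambda_i:=\rho^{2i}(1-\rho^2)/2$. The quadratic form of $\nabla^2f$ is

$$
\frac{1+\rho^2}2s_1^2+\sum_{i=1}^{m-1}\Big[\frac{1+\rho^2}2(t_i^2+s_{i+1}^2)-2\rho\,t_is_{i+1}\Big]+\frac{1-\rho^2}2t_m^2 .
$$

Its eigenvalues lie between $\mu:=(1-\rho)^2/2$ and $(1+\rho)^2/2=\kappa\mu$. For $\theta=\pm\rho^{-2}$, the linear function $\theta T_m$ has gradient of norm $\delta:=\rho^{-m-2}$. At the two M-stationary points, $t_m$ has opposite signs and

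$$
|t_m|>\rho^mZ_m\ge2^m\rho^{m-2}=(2\rho^2)^m\delta=\tau\delta/\mu.\qquad\square
$$

The bound in (c) grows exponentially when $\kappa>17+12\sqrt2$, and its base tends to 2 as $\kappa\to\infty$. In the perturbed problems of (b) and (c), the only M-stationary point is the global minimizer. They therefore satisfy the error bound hypothesis of [8, Thm. 2.1] vacuously.

**COROLLARY 4.2.**

(a) *For arbitrary affine $G_i,H_i$, there is a residual on $\mathcal C(\mu)$, continuous in $z$, such that $\operatorname{dist}(z,B(f))\le2^{m+1}R_f(z)/\mu$ for all $f$ and $z$.*

(b) *For coordinate constraints with $n=2m+1$, every residual on $\mathcal C(\mu)$ that satisfies (3) has $\omega(t)\ge2^mt/\mu$ for all $t>0$. For $n=2m$ and the class $\mathcal C(\mu,L)$ with $\kappa>1$, the same holds with $2^m$ replaced by $\frac12(1-\rho)^2(2\rho^2)^m$.*

*Proof.* (a) For $\zeta\in\mathcal F$, let $\chi_f(\zeta)$ be the least $\chi\ge0$ such that $f(\zeta)-f(\zeta')\le\chi\|\zeta-\zeta'\|$ for all $\zeta'\in\mathcal F$. It is finite by convexity. Define

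$$
R_f(z):=\inf_{\zeta\in\mathcal F}\big(\chi_f(\zeta)+\mu\|z-\zeta\|\big).
$$

This function is Lipschitz in $z$, satisfies (R1), and vanishes at the global minimizers.

Start from any $\zeta^0\in\mathcal F$. While $\zeta^k\notin B(f)$, choose a branch that contains $\zeta^k$ and on which $\zeta^k$ is not optimal, and let $\zeta^{k+1}$ minimize $f$ on that branch. No branch is chosen twice, so the process stops after $K\le2^m$ steps. By the Cauchy–Schwarz inequality and strong convexity,

$$
\frac{\mu}{2^{m+1}}\|\zeta^K-\zeta^0\|^2\le\frac\mu2\sum_{k<K}\|\zeta^{k+1}-\zeta^k\|^2\le f(\zeta^0)-f(\zeta^K)\le\chi_f(\zeta^0)\|\zeta^K-\zeta^0\|.
$$

Thus $\operatorname{dist}(z,B(f))\le\|z-\zeta^0\|+2^{m+1}\chi_f(\zeta^0)/\mu$. Taking the infimum over $\zeta^0$ proves (a).

(b) Take $f$ and $a$ from Theorem 4.1(b) or (c) with $\delta=t$, and let $(z,v,w)$ be a zero of $R_f$. By (R1) and (3), the M-stationary points of $f+\langle a,\cdot\rangle$ and $f-\langle a,\cdot\rangle$ are both within $\omega(t)$ of $z$. Hence $2\omega(t)\ge2\tau t/\mu$. In the first case, let $\tau\uparrow2^m$. $\square$

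The residual in Corollary 4.2(a) involves global optimization, and we do not claim that it can be evaluated efficiently.

We close with an example showing that (R2) cannot be replaced by the requirement in [8, Eq. (6)] that the residual vanish at every M-stationary triple. Consider

$$
\text{minimize}\quad f_a(x,y):=\tfrac12(x-a)^2+\tfrac12(y-1)^2\qquad\text{subject to}\quad 0\le x\perp y\ge0,
$$

for which $\mu=L=1$. For $a>0$, the point $(a,0)$ is B-stationary, with multipliers $(0,-1)$. The only M-stationary point of $f_{-a}=f_a+2ax$ is $(0,1)$.

If a residual vanishes at all B-stationary triples, then (R1) gives $R_{f_{-a}}((a,0),0,-1)\le2a$. So (3) forces $\omega(2a)\ge1$ for every $a>0$, and rescaling the example gives $\omega(t)=\infty$ for all $t>0$. No such residual has a nontrivial uniform error bound, even for $m=1$.

The residual (6) avoids this obstruction because it is positive at $(a,0)$ for $0\le a<1$. At $a=0$, where the origin is M-stationary but not B-stationary, its value is $1/\sqrt2$, and the distance to the B-stationary point is 1.
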